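# How Much Flexibility Is Worth in Coded All-Pairs and All-Tuples Computation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Each of $n$ nodes holds each of $m$ messages independently with probability $p$. A function of every $d$-tuple of messages must be computed by some node that recovers its $d$ inputs, and a node may compute many functions. Let $\lambda=np^d$. We assume that $d\ge2$ is fixed, $p=o(1/\log n)$, $\lambda$ exceeds every power of $\log n$, and $m\ge p^{-2np}$. If functions can be assigned after the placement is seen, we show that the optimal number of broadcast transmissions has order $m(\log\lambda/\lambda)^{1/(d-1)}$. We find the leading constant for $d=2,3$, and determine it within a factor of $1.45$ for every $d$. The lower bound holds for all codes, linear or not. The best fixed assignment needs $(1+o(1))m\lambda^{-1/d}$ transmissions, and uncoded schemes need $(1-o(1))m$. For pairs, flexibility therefore raises the coding gain from $\sqrt\lambda$ to $\lambda/\log\lambda$.

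## I. INTRODUCTION

A distributed system can exploit replicated data in two ways. It can send a task to a node that already has the inputs, or it can use the replicas as side information for coded broadcasts [2]. When the placement is outside our control, it is natural to ask how much the two can save together.

Song, Srinivasavaradhan and Fragouli [1] raised this question for $K$ functions of two messages each, with messages placed at random with probability $p$. They showed that a flexible assignment needs no communication above the threshold $\sqrt{\log K/n}$. Below it, they found that linear coding saves at most a constant factor. In their setting each node computes at most one function, and each message enters a bounded number of functions.

We study the workload suggested by their application, similarity search, in which *every* pair of messages must be compared and each node computes many functions. More generally, we treat all $d$-tuples, the worst case among families of $d$-input functions. We determine the optimal communication over all assignments and all codes, for a large number of messages and a range of $p$ that includes $p=n^{-\alpha}$ for every $0<\alpha<1/d$. Here the coding gain below the threshold is unbounded, and flexibility improves its exponent from $1/d$ to $1/(d-1)$.

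As an example, suppose that the messages are friend lists and that we want the common friends of every two users. Split the nodes into blocks of about $(\log\lambda)/p$ nodes, where $\lambda=np^2$. Almost every block already has a copy of a given list somewhere, and we send a copy to the few blocks that do not. We also deliver the list to all nodes of one random block. Any two lists now meet at a node in the block chosen by the first. That node depends on where the second list happens to be stored, which is why the assignment must be flexible. For $p=n^{-1/4}$ and large $m$, coded delivery takes about $m(\log n)/(2\sqrt n)$ transmissions. The best fixed assignment takes about $m/n^{1/4}$, and any uncoded scheme takes about $m$. Our main task is to prove that nothing beats the block scheme, even in the leading constant.

Section II describes the model. Section III treats flexible assignments, and Section IV compares them with fixed assignments and uncoded schemes. Section V discusses earlier work, and the appendices contain the core of the lower bound.

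## II. PROBLEM FORMULATION

We write $[y]=\{1,\dots,y\}$ and use natural logarithms. Limits are taken as $n\to\infty$ with $d\ge2$ fixed, and "w.h.p." means with probability $1-o(1)$. A *$p$-random* set contains each element independently with probability $p$.

There are $n$ nodes and $m$ messages $b_1,\dots,b_m\in\mathbb F_q^F$, where the scheme may choose the length $F$. The sets $A_1,\dots,A_m\subseteq[n]$ of nodes holding them are independent and $p$-random. There are $K=\binom md$ functions, one for each $d$-set of messages. An *assignment* gives each function to a node, which must recover all its inputs without error. The assignment is *flexible* if it may depend on the placement, and *fixed* otherwise. The code may always depend on the placement.

Nodes broadcast arbitrary functions of what they know, and $F$ symbols count as one transmission. An outside source supplies, at the same cost, any message that no node holds. Our lower bounds remain valid if a sender that knows all messages makes all transmissions.

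Let $T$ be the optimal number of transmissions under flexible assignment. The *download* of an assignment is the largest number of messages that one node needs but does not hold. Let $D$ be the smallest download under flexible assignment.

A *completion* is a list of sets $E_j\subseteq[n]\setminus A_j$ such that any $d$ of the sets $A_j\cup E_j$ have a common node. Every assignment gives a completion, in which $E_j$ is the set of nodes that need $b_j$ and lack it. Conversely, delivering each $b_j$ to $E_j$ makes an assignment possible.

We put
$$s=d-1,\qquad \lambda=np^d,\qquad L=\Big(\frac{\log\lambda}{s^2\lambda}\Big)^{1/s}.$$
Thus $\lambda$ is the expected number of nodes that initially hold all inputs of a given function. Our main regime is
$$p\log n\to0,\qquad \frac{\log\lambda}{\log\log n}\to\infty. \tag{1}$$

## III. FLEXIBLE FUNCTION ASSIGNMENT

Let $\kappa_2=\kappa_3=1$, and let $\kappa_d=s^{1/s}<1.45$ for $d\ge4$. The upper bounds in our main theorem come from Lemma 2, and the lower bounds from Lemmas 3–6.

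**Theorem 1.** *Assume (1) and $\log m=\omega(np^2)$. Then w.h.p.*
$$T\ge(1-o(1))Lm,\qquad (1-o(1))\,pLm\le D\le(\kappa_d+o(1))\,pLm.$$
*If also $m\ge p^{-2np}$, then w.h.p. $T\le(\kappa_d+o(1))Lm$.*

For pairs, the condition $\log m=\omega(np^2)$ says exactly that $p=o(\sqrt{\log K/n})$, so that $p$ is below the threshold of [1].

### A. A Coded Scheme

We use the standard exchange within groups [2], [3]. A *demand* $(i,j)$ asks that node $i\notin A_j$ receive $b_j$. Let $\mathcal W$ be a family of $(g+1)$-sets of nodes. Suppose that each demand $(i,j)$ is filed under a pair $(i,W)$ with $i\in W\in\mathcal W$ and $W\setminus\{i\}\subseteq A_j$, with at most $M$ demands under each pair. Then all demands can be met with
$$|\mathcal W|\,M\,(1+1/g) \tag{2}$$
transmissions. In one round for $W$, take one message filed under each $(i,W)$, or the zero message if none remains. Cut it into $g$ pieces labelled by $W\setminus\{i\}$. Each node of $W$ broadcasts the sum of the pieces that bear its label. Every receiver in $W$ knows all summands except the one it wants.

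**Lemma 1.** *Let $p\to0$ and $np\ge\sqrt n$. Let the integer $g$ satisfy*
$$g\to\infty,\qquad g\le np-(np)^{2/3},\qquad m\ge n^5\tbinom ng. \tag{3}$$
*Let $N_1,\dots,N_m$ be i.i.d. sets of nodes, independent of the placement, with $\Pr\{i\in N_j\}\le x$ for all $i$, where $x\ge1/n$. Then w.h.p. every $b_j$ can be delivered to $N_j$ using at most $(1+o(1))mxn/g$ transmissions in total.*

*Proof.* A message has fewer than $g$ holders with probability at most $e^{-(np)^{1/3}/2}=o(x)$. We send these messages uncoded. For every other message, choose a uniform $g$-subset $U_j$ of $A_j$, and file each demand $(i,j)$ under $(i,U_j\cup\{i\})$.

By symmetry, the number of demands under a given pair is binomial with mean at most $M_0=mx/\binom ng$, and $M_0\ge n^4$. By Chernoff's bound and a union bound over at most $n2^n$ pairs, w.h.p. all these numbers are at most $(1+1/n)M_0$. Now apply (2) with $|\mathcal W|=\binom n{g+1}$. □

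Since $\binom ng\le(e/p)^{np}$, we can take $g=(1-o(1))np$ whenever $m\ge p^{-2np}$.

**Lemma 2.** *Assume (1) and $m\ge n^5$. Then w.h.p. $D\le(\kappa_d+o(1))pLm$. If $g$ satisfies (3), then w.h.p. $T\le(\kappa_d+o(1))Lm\cdot np/g$.*

*Proof.* Let $w=\lceil\log\lambda/(sp)\rceil$. Let $t=2$ if $d=3$, and $t=1$ otherwise. Take the largest prime $Q$ for which $v=t(1+Q+\dots+Q^s)$ is at most $n/w$. By the prime number theorem, $Q=(1+o(1))(n/(tw))^{1/s}$. Form $v$ disjoint blocks of $w$ nodes, and identify them with the points of $t$ copies of the $s$-dimensional projective space over $\mathbb F_Q$.

Each message $j$ independently chooses a uniform copy and a uniform hyperplane in it. Let $N_j$ be the union of the blocks on that hyperplane. Let $R_j$ contain one uniform node from each block that $A_j$ misses. We deliver $b_j$ to $N_j\cup R_j$.

This gives a completion. Among any $d$ messages, some $s$ chose the same copy. Their hyperplanes share a point, so all nodes of some block have these $s$ messages. Some node of that block also has the remaining message.

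Since $w/n=(1+o(1))s(pL)^s$, a node lies in $N_j$ with probability at most
$$x=\frac1{tQ}=(1+o(1))\,t^{1/s-1}s^{1/s}pL=(\kappa_d+o(1))pL.$$
A block is missed with probability $(1-p)^w\le\lambda^{-1/s}=o(L)$, so a node lies in $R_j$ with probability at most $\lambda^{-1/s}/w=o(x)$. Chernoff's bound now gives the claim about $D$.

Lemma 1 serves the sets $N_j$ at the stated cost. To serve the sets $R_j$, let $g'=\min(g,\lfloor v/2\rfloor)$. By Markov's inequality, $A_j$ meets fewer than $g'$ blocks with probability at most $2\lambda^{-1/s}=o(L)$. We send these messages uncoded. For every other message, choose uniformly $g'$ of the blocks that $A_j$ meets, and a uniform holder in each. Call the resulting set $U_j$, and file each demand $(i,j)$ with $i\in R_j$ under $(i,U_j\cup\{i\})$.

There are $\binom v{g'+1}w^{g'+1}$ possible groups. By symmetry, the mean number of demands under a pair is at most
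$$M_1=\frac{m\lambda^{-1/s}}{w\binom{v-1}{g'}w^{g'}}.$$
Here $M_1\ge n^4$, because $\binom{v-1}{g'}w^{g'}\le\binom ng$ and $w\lambda^{1/s}\le n$. As in Lemma 1, the cost (2) is w.h.p. $O(m\lambda^{-1/s}v/g')$. This is $o(Lm\cdot np/g)$, since $v\le np$. □

The computation can be balanced at no extra cost. Give each function to a uniform node among those that initially hold its inputs, if there is one. The expected fraction of remaining functions is at most $e^{-\lambda}=o(1/n)$, so every node computes $(1+o(1))K/n$ functions in expectation.

An unbounded coding gain also occurs without the outside source. If $m=\lceil e^{np/2}\rceil$, then w.h.p. every message has a holder, and $g=\lfloor np/(4\log(1/p))\rfloor$ gives $T=O(Lm\log n)=o(m)$.

### B. Lower Bound for Arbitrary Codes

We begin with the acyclic bound from index coding [4].

**Lemma 3.** *Consider a scheme with completion $(E_j)$, and any ordering of the nodes. The number of transmissions is at least the number of $j$ for which the first node of $A_j\cup E_j$ lies in $E_j$.*

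*Proof.* Let $J$ be the set of these $j$, and set all other messages to zero. Run the decoders of the nodes in order. Every message of $J$ held by the current node is needed by an earlier node, so it has already been recovered. Hence the transmissions alone determine all messages of $J$. □

We next pass from $m$ messages to one typical message. A *rule* on $V\subseteq[n]$ is the law of a pair $(A,E)$, where $A$ is a $p$-random subset of $V$, and $E$ is either a subset of $V\setminus A$ or the symbol $\bot$. This symbol marks a discarded message and is read as the empty set in set operations.

The *load* of a rule is $\max_i\Pr\{i\in E\}$. We say that $d$ copies $(A_a,E_a)$ *fail* if no $E_a$ is $\bot$ and $\bigcap_a(A_a\cup E_a)=\emptyset$. The *error* of the rule is the probability that $d$ independent copies fail.

**Lemma 4.** *Let $\mathfrak B$ be a family of sets of pairs $(A,E)$, and let $c\in[0,1]$. Suppose that, with probability at least $1/m$, the placement has a completion in which each $B\in\mathfrak B$ contains $(A_j,E_j)$ for at most $cm$ indices $j$. Then some rule on $[n]$ without $\bot$ has error at most $\tau$ and satisfies $\Pr\{B\}\le c+\tau$ for all $B\in\mathfrak B$, where $\tau=O(\sqrt n\,m^{-1/4})$.*

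*Proof.* Condition on the stated event and choose such a completion uniformly. The pairs $Z_j=(A_j,E_j)$ are exchangeable, and each takes at most $3^n$ values. Hence the entropies $H_k=H(Z_{k+1}\mid Z_1,\dots,Z_k)$ are nonincreasing and lie in $[0,n\log3]$. Some $k\le\sqrt m$ therefore has $H_k-H_{k+d}=O(n/\sqrt m)$.

Let $\Pi=(Z_1,\dots,Z_k)$, and let $\rho$ be the common law of $Z_{k+1},\dots,Z_m$ given $\Pi$. Writing $\mathrm{KL}$ for relative entropy,
$$\mathbb E\,\mathrm{KL}\big(P_{Z_{k+1},\dots,Z_{k+d}\mid\Pi}\,\|\,\rho^{\otimes d}\big)=\sum_{a=0}^{d-1}(H_k-H_{k+a})=O(n/\sqrt m).$$
Let $\mu$ be the law of a $p$-random set. Relative entropy to a product measure is superadditive, and we conditioned on an event of probability at least $1/m$. Thus
$$(m-k)\,\mathbb E\,\mathrm{KL}(P_{A_{k+1}\mid\Pi}\|\mu)\le \mathbb E\,\mathrm{KL}\big(P_{A_{k+1},\dots,A_m\mid\Pi}\|\mu^{\otimes(m-k)}\big)\le kn\log 3+\log m.$$

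Fix a value of $\Pi$ for which both $\mathrm{KL}(P_{Z_{k+1},\dots,Z_{k+d}\mid\Pi}\|\rho^{\otimes d})$ and $\mathrm{KL}(P_{A_{k+1}\mid\Pi}\|\mu)$ are $O(n/\sqrt m)$. Our rule draws $A$ from $\mu$, and then $E$ from its conditional law under $\rho$, taking $E=\emptyset$ where this is undefined. By Pinsker's inequality, $d$ independent copies are within total variation $O(\sqrt n\,m^{-1/4})$ of $(Z_{k+1},\dots,Z_{k+d})$, which never fail. Finally, $\rho(B)\le cm/(m-k)$ by exchangeability. □

A few nodes may have a large load even when the counts in Lemma 3 are small. The next lemma removes them.

**Lemma 5.** *Let $np\to\infty$, fix $\epsilon\in(0,1)$, and let $n$ be large. Take a rule on $[n]$ without $\bot$ and with error $\tau$. Suppose that, in every ordering, the first node of $A\cup E$ lies in $E$ with probability at most $c$. Then some rule on a subset of $[n]$ has load at most $pc/(1-\epsilon)$, error at most $\epsilon^{-d}\tau$, and $\Pr\{E=\bot\}\le c/\epsilon$.*

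*Proof.* Order the nodes greedily. If $Y_k$ is the set of the first $k$ nodes, choose the next node $i$ to maximize $\Pr\{i\in E,\ (A\cup E)\cap Y_k=\emptyset\}$, and call the maximum $a_k$. By hypothesis, $\sum_ka_k\le c$.

Let $k_0$ be the least integer with $(1-p)^{k_0}\le\epsilon$. Then $k_0\le n$ and $\sum_{k<k_0}(1-p)^k\ge(1-\epsilon)/p$. So some $k<k_0$ has $a_k\le(1-p)^kpc/(1-\epsilon)$.

Put $Y=Y_k$ and condition on $A\cap Y=\emptyset$, an event of probability $(1-p)^k>\epsilon$. Replace $E$ by $\bot$ if it meets $Y$. This is a rule on $[n]\setminus Y$ with the stated load and error. Whenever $\bot$ is used, the first node of the original $A\cup E$ was in $E$, which gives the last bound. □

The main difficulty lies in the following statement.

**Lemma 6.** *Assume (1). Every rule with $\Pr\{E=\bot\}=o(1)$ and error $e^{-\omega(np^2)}$ has load at least $(1-o(1))pL$.*

To prove it, we test the rule on $r$ *disjoint copies*. Each node independently joins one of $A_1,\dots,A_r$, with probability $p$ each, or joins none. Each $E_a$ is then drawn independently from the rule given $A_a$.

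For $r=d$, the likelihood ratio of disjoint to independent copies is at most $(1-p)^{-s\sum_a|A_a|}$. By Chernoff's bound, $\sum_a|A_a|\le2dnp$ except with probability $e^{-np/3}$. Hence a rule with error $\tau$ satisfies
$$\Pr\{d\text{ disjoint copies fail}\}\le\tau e^{O(np^2)}+e^{-np/3}. \tag{4}$$

A node common to $d$ disjoint copies must lie in at least $d-1$ of the sets $E_a$. We first show that a small load often leaves few such nodes. We then show that the remaining set $A_a$ avoids them with a probability too large for (4), even though $E_a$ may depend on $A_a$ arbitrarily. The details are in Appendix B.

*Proof of Theorem 1.* The upper bounds follow from Lemma 2. For the lower bounds, note that $np^2\ge\lambda=\omega(\log n)$. The quantity $\tau$ in Lemma 4 is therefore $e^{-\omega(np^2)}$, and in particular $o(pL)$.

Fix $\beta\in(0,1)$, and suppose that $\Pr\{T\le\beta Lm\}\ge1/m$ for infinitely many $n$. By Lemma 3, we can apply Lemma 4 with $c=\beta L$ and one set $B$ for each ordering. Lemma 5, with $\epsilon<1-\beta$, then gives a rule that contradicts Lemma 6.

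Similarly, suppose that $\Pr\{D\le\beta pLm\}\ge1/m$ infinitely often. Applying Lemma 4 to the sets $\{(A,E):i\in E\}$, $i\in[n]$, contradicts Lemma 6 directly. □

### C. Threshold for a Vanishing Cost per Message

For large $m$, the cost per message has a threshold at $p=n^{-1/d}$.

**Theorem 2.** *Let $p\to0$, $np\ge\log n$ and $m\ge p^{-2np}$. Then $T=o(m)$ w.h.p. if and only if $\lambda\to\infty$.*

*Proof.* Sufficiency follows from Theorem 3 below. Suppose that $T=o(m)$ w.h.p., while $\lambda=O(1)$ along a subsequence. Lemmas 3–5 give a rule with load $o(p)$ and $\Pr\{E=\bot\}=o(1)$, for which the right side of (4) is $o(1)$.

A node common to $d$ disjoint copies lies in $A_a\cup E_a$ for some $a$, and in $E_b$ for all $b\ne a$. By Lemma 7(a) in Appendix A, the expected number of such nodes is at most
$$dn\big(2p\cdot o(p^s)\big)^{1-O(p)}=o(1).$$
So the copies fail w.h.p., a contradiction. □

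## IV. BENEFIT OVER FIXED FUNCTION ASSIGNMENT

We now determine what is lost without flexibility, and then what is lost without coding.

**Theorem 3.** *Let $p\to0$, $\lambda\to\infty$ and $m\ge n^5$. Every fixed assignment w.h.p. has download at least $(1-o(1))mn^{-1/d}$ and needs at least $(1-o(1))m\lambda^{-1/d}$ transmissions. If $m\ge p^{-2np}$, some fixed assignment w.h.p. attains both bounds up to a factor $1+o(1)$.*

*Proof.* Let $N_j$ be the set of nodes assigned a function of $b_j$, and let $N$ be $N_j$ for a uniform index $j$. Any $d$ independent copies of $N$ intersect, so $\sum_i\Pr\{i\in N\}^d\ge1$. Some node therefore needs at least $mn^{-1/d}$ messages, and w.h.p. it holds only an $o(1)$ fraction of them.

Suppose that $\beta m\lambda^{-1/d}$ transmissions suffice with probability at least $1/m$, for a fixed $\beta<1$. For each ordering, the count in Lemma 3 is a sum of $m$ independent indicators. By Hoeffding's inequality, its mean is at most $\beta m\lambda^{-1/d}+m^{2/3}$. Hence Lemma 5 applies, with $c=(\beta+o(1))\lambda^{-1/d}$, to the rule $E=N\setminus A$ with $N$ independent of $A$.

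The set $Y$ in the proof of that lemma satisfies $\Pr\{N\cap Y=\emptyset\}=1-o(1)$ and
$$(1-p)\Pr\{i\in N,\ N\cap Y=\emptyset\}\le\frac{pc}{1-\epsilon}\quad\text{for all }i.$$
Taking $d$ independent copies of $N$ again gives $1-o(1)\le(\beta/(1-\epsilon))^d$. This is false for $\epsilon<1-\beta$.

For the upper bounds, identify $(1-o(1))n$ nodes with the points of a $d$-dimensional projective space of prime order $Q=(1+o(1))n^{1/d}$. Let the $N_j$ be independent uniform hyperplanes, and assign each function to a common point of its $d$ hyperplanes. Chernoff's bound gives the download, and Lemma 1 with $x=1/Q$ gives the number of transmissions. By averaging, some fixed choice of hyperplanes works w.h.p. □

### A. Uncoded Transmissions

Let $T_{un}$ be the optimal number of uncoded transmissions under flexible assignment.

**Theorem 4.** *Assume (1) and $\log m=\omega(np^2)$. Then w.h.p. $T_{un}=(1-o(1))m$.*

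*Proof.* Clearly $T_{un}\le m$. Suppose that $T_{un}\le(1-\epsilon)m$ with probability at least $1/m$, for a fixed $\epsilon>0$. Every message with $E_j\ne\emptyset$ must be sent, so Lemma 4 gives a rule without $\bot$ that has $\Pr\{E=\emptyset\}\ge\epsilon/2$.

Take $r=\lceil4/\epsilon\rceil+d$ disjoint copies. The expected number with $E_a=\emptyset$ is at least 2, so two such copies exist with probability at least $1/r$. Any $d$ copies that include these two fail. By symmetry, $d$ disjoint copies fail with probability $\Omega(1)$, contradicting (4). □

### B. Summary of the Benefit

Under (1), the picture for pairs is as follows, up to factors $1+o(1)$.

1) $\log K=o(np^2)$: a flexible assignment needs no communication, by the union bound $Ke^{-\lambda}\to0$.
2) $\log K=\omega(np^2)$: uncoded schemes send almost all messages. The optimal download is $m\log\lambda/(np)$, against at least $m/\sqrt n$ for a fixed assignment. Every code needs at least $m\log\lambda/\lambda$ transmissions.
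3) $m\ge p^{-2np}$: that number of transmissions is also sufficient, against $m/\sqrt\lambda$ for the best fixed assignment.

We have not determined $T$ for smaller $m$ in the second regime. The exact constant for $d\ge4$ and the case of constant $p$ are also left open.

## V. RELATED WORK

The question of flexible assignment under random placement comes from [1]. Its constant-factor bound on the coding gain assumes $K\le n/2$ and distinct nodes for distinct functions, so it does not conflict with our results. In coded distributed computing [2], each function depends on all files. Later versions design heterogeneous assignments [5], or take both the placement and the assignment as given [6]. Our delivery follows decentralized and device-to-device coded caching [7], [3]. The reduction to $g$ random holders is from [8], which also shows that clique-based delivery under random placement needs a number of packets exponential in the gain.

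Without side information, the $\sqrt n$ replication needed for all pairs is classical [9]. For $d$-input functions, Maheri, Namboodiri and Elia [10] recently showed that the optimal download has order $mn^{-1/d}$. Theorem 3 shows that, in our regime, random side information does not improve this for a fixed assignment. Theorem 1 shows that it does for a flexible one.

Our completions are built from known intersecting families. Sets that contain one block and meet all others form the grid quorum system [11]. Ellis and Narayanan [12] describe a projective construction due to Eberhard, and a block construction due to Riordan that already has the exponent $(d-2)/(d-1)$ for the size of its forced part. Lemma 2 combines these ideas. The upper bounds in [12], [13] concern the size of symmetric intersecting families. Lemma 6 instead bounds how much must be added to a sparse random set, and it assumes no symmetry.

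Several tools in the lower bound are borrowed. Lemma 4 uses conditioning to reduce correlations, as in [14]. Lemma 7 is a hypercontractive inequality, tensorized as in [15]. Appendix B uses de Caen's Turán bound [16], an auxiliary variable that breaks dependence as in [17], and a Shearer-type entropy bound [18].

## APPENDIX A: A CORRELATION INEQUALITY

Write $\mathrm{kl}(x\|y)$ for binary relative entropy. Its second derivative in $x$ is at least $1/x$, so
$$\mathrm{kl}(x\|y)\ge\frac{(x-y)^2}{2\max(x,y)}. \tag{5}$$

**Lemma 7.** *Fix $k$ and let $p\to0$. Let $A_1,\dots,A_k$ be $p$-random subsets of $V$ whose membership vectors $(\mathbf 1\{i\in A_a\})_{a\in[k]}$ are i.i.d. over $i\in V$. Then all $f_a:2^V\to[0,1]$ satisfy*
$$\mathbb E\prod_af_a(A_a)\le\prod_a\big(\mathbb Ef_a(A_a)\big)^{1-\eta},$$
*where we can take*

*(a) $\eta=O(p)$ if the sets are pairwise disjoint;*

*(b) $\eta=O(1/\log(1/p))$ if $\Pr\{i\in\bigcap_{a\in S}A_a\}\le(dp)^{|S|}$ for all $S\subseteq[k]$.*

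*Proof.* Let $t=1/(1-\eta)$. Since $f^t\le f$ on $[0,1]$, it suffices to show that $\mathbb E\prod_af_a\le\prod_a\|f_a\|_t$ for all nonnegative functions. This follows from the case $|V|=1$ by induction: apply that case to the last coordinate, and then apply the induction hypothesis to the resulting partial norms.

So let $X_1,\dots,X_k$ be the membership bits of one node. Normalize $\mathbb Ef_a=1$, and write
$$f_a(X_a)=1+z_a\frac{X_a-p}p,\qquad -\frac p{1-p}\le z_a\le1.$$
Put $x_a=p+(1-p)z_a$ and $u_a=\mathbb E[f_a\log f_a]=\mathrm{kl}(x_a\|p)$. Jensen's inequality gives $\log\mathbb Ef_a^t\ge(t-1)u_a$, that is, $\|f_a\|_t\ge e^{\eta u_a}$. It is therefore enough to prove
$$\mathbb E\prod_af_a\le1+\eta\sum_au_a. \tag{6}$$

In case (a), direct calculation gives
$$\mathbb E\prod_af_a=\prod_a(1-z_a)+\sum_az_a\prod_{b\ne a}(1-z_b).$$
If all $z_a\ge0$, this is the probability that at most one of $k$ independent events occurs, so it is at most 1. The polynomial is multilinear and has no linear terms. Replacing the negative $z_a$ by zero therefore changes it by $O(\sum_{a:z_a<0}\sum_b|z_az_b|)$.

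A negative $z_a$ has $|z_a|\le2p$, and (5) gives $u_b=\Omega(\min(z_b^2/p,|z_b|))$ for every $b$. If $|z_b|\le2p$, then $|z_az_b|\le z_a^2+z_b^2=O(p)(u_a+u_b)$. Otherwise, $|z_az_b|\le2p|z_b|=O(p)u_b$. This proves (6).

In case (b), expand the product. The linear terms vanish, and the coefficient of $\prod_{a\in S}z_a$ is at most $(d+1)^{|S|}$ in absolute value. Hence $\mathbb E\prod_af_a\le1+O(\sum_az_a^2)$. Moreover, $u_a=\Omega(z_a^2\log(1/p))$. For $x_a\le\sqrt p$ this follows from (5), and for $x_a>\sqrt p$ it follows from $u_a\ge x_a\log(x_a/p)-x_a$. This proves (6) again. □

## APPENDIX B: PROOF OF LEMMA 6

Suppose that, for a fixed $\beta\in(0,1)$ and infinitely many $n$, the load is at most $\ell=\beta pL$. From (1) we have $\log n=\lambda^{o(1)}$ and $n\ell\to\infty$, as well as
$$np\,\ell^s=\frac{\beta^s\log\lambda}{s^2},\qquad n\ell^d=\lambda^{-1/s+o(1)}, \tag{7}$$
$$\ell^{-O(p)}=1+o(1),\qquad \ell^{-O(1/\log(1/p))}=\lambda^{o(1)}. \tag{8}$$
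Fix $\theta\in(\beta^s,1)$, and put
$$w=\frac{\theta\log\lambda}{sp},\qquad \epsilon=\frac{1-\theta}{3s},\qquad \delta=\lambda^{-\theta/s-\epsilon}=\lambda^{2\epsilon-1/s}.$$
We show that $d$ disjoint copies fail with probability $\Omega(\delta^d)$. Lemma 7 will always be applied to the functions $A\mapsto\Pr\{i\in E\mid A\}$.

*Step 1: the sets $E_a$ often have small intersections.* Fix $r\ge d$ so large that $(r-s)/(r-s+1)>\beta^s/\theta$, and take $r$ disjoint copies. Call an $s$-set $S\subseteq[r]$ *heavy* if $|\bigcap_{b\in S}E_b|>w$. By Lemma 7(a) and (8), this intersection has expected size at most $(1+o(1))n\ell^s$. By (7), $S$ is heavy with probability at most $(1+o(1))\beta^s/(\theta s)$.

De Caen's bound [16] states that if every $(s+1)$-subset of $[r]$ contains a member of a given family of $s$-subsets, then that family has at least
$$\frac{r-s}{s(r-s+1)}\binom rs$$
members. For $s=1$ this is immediate. By Markov's inequality, with probability $\Omega(1)$ there are fewer heavy sets than this, and then some $d$-set contains no heavy set. By symmetry, the first $d$ copies satisfy
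$$\Big|\bigcap_{b\in[d]\setminus\{a\}}E_b\Big|\le w\quad\text{for all }a\in[d] \tag{9}$$
with probability $\Omega(1)$.

We keep only these $d$ copies. W.h.p. none of them uses $\bot$. By Lemma 7(a), the expected size of $\bigcap_{a\in[d]}E_a$ is at most $(1+o(1))n\ell^d=o(1)$, so w.h.p. this set is empty.

*Step 2: making the copies conditionally independent.* The disjoint copies can be generated as follows. Colour the nodes independently and uniformly by a map $\Phi:V\to[d]$. Let $A_a$ be a $dp$-random subset of $\Phi^{-1}(a)$, and draw $E_a$ from the rule given $A_a$. Given $\Phi$, the pairs $(A_a,E_a)$ are independent. Define
$$G_a=\Phi^{-1}(a)\cap\bigcap_{b\ne a}E_b.$$
A node of colour $a$ that is common to all copies lies in $G_a$, and also in $A_a$ or $E_a$. Hence the copies fail if none uses $\bot$, $\bigcap_aE_a=\emptyset$, and $A_a\cap G_a=\emptyset$ for every $a$.

Given $(A_b,E_b)_{b\ne a}$, the colours are still independent. A node of $\bigcap_{b\ne a}E_b$ lies in no $A_b$ with $b\ne a$, so it has colour $a$ with conditional probability $1/(d(1-sp))$. Since $w\to\infty$, Chebyshev's inequality shows that, outside an event of probability $o(1)$, (9) implies $|G_a|\le(1+o(1))w/d$ for all $a$. In that case
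$$(1-dp)^{|G_a|}\ge\lambda^{-\theta/s-o(1)}\ge\delta\quad\text{for all }a. \tag{10}$$

*Step 3: $E_a$ reveals little about $A_a\cap G_a$.* Let $\Gamma=(\Phi,E_1,\dots,E_d)$. Let $\Delta_a$ be the relative entropy of the law of $A_a\cap G_a$ given $\Gamma$, with respect to the law of a $dp$-random subset of $G_a$. We claim that
$$\mathbb E\Delta_a=o(\delta). \tag{11}$$

Fix $a$, let $X_i=\mathbf 1\{i\in A_a\}$, and let $h$ denote binary entropy. For each colouring $\phi$, define
$$I_i(\phi)=I(X_i;E_a\mid X_{<i},\Phi=\phi),\qquad \gamma_i(\phi)=\Pr\{i\in G_a\mid\Phi=\phi\}.$$
Then $I_i\le h(dp)=O(p\log n)$. By the chain rule and the bound on the load,
$$\mathbb E\sum_iI_i(\Phi)\le H(E_a)\le\log2+nh(\ell)=O(n\ell\log n).$$

Given $\Phi=\phi$, the pair $(A_a,E_a)$ is independent of $(E_b)_{b\ne a}$, and hence of $G_a$. So the mean of $\Delta_a$ given $\Phi=\phi$ and $G_a=G$ equals $I((X_i)_{i\in G};E_a\mid\Phi=\phi)$. The bits $X_i$ are independent given $\Phi$, and conditioning reduces entropy, so this is at most $\sum_{i\in G}I_i(\phi)$. Therefore
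$$\mathbb E\Delta_a\le\mathbb E\sum_i\gamma_i(\Phi)I_i(\Phi). \tag{12}$$

To bound $\gamma_i$, fix an integer $k\ge1+1/\epsilon$. For each $b\ne a$, draw $k$ copies of $A_b$, all independent given $\Phi$. These $sk$ sets satisfy the hypothesis of Lemma 7(b). Since $\gamma_i\le\prod_{b\ne a}\Pr\{i\in E_b\mid\Phi\}$, that lemma and (8) give
$$\mathbb E\gamma_i^k\le\ell^{sk}\lambda^{o(1)}.$$
Put $M=\ell^s\lambda^\epsilon$. Considering the cases $\gamma_i\le M$ and $\gamma_i>M$ separately, we have $\gamma_iI_i\le MI_i+\gamma_i^kM^{1-k}h(dp)$. Substituting this into (12) and using (7),
$$\mathbb E\Delta_a\le O(\lambda^\epsilon n\ell^d\log n)+np\,\ell^s\lambda^{-\epsilon(k-1)+o(1)}\le\lambda^{\epsilon-1/s+o(1)}.$$
This proves (11).

*Step 4: the copies fail too often.* By (11) and Markov's inequality, w.h.p. $\Delta_a\le\delta/8$ for all $a$. Together with Steps 1 and 2, this gives an event of probability $\Omega(1)$, determined by $\Gamma$, on which:

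- no copy uses $\bot$, and $\bigcap_aE_a=\emptyset$;
- the bounds (10) hold;
- $\Delta_a\le\delta/8$ for all $a$.

On this event, put $x=\Pr\{A_a\cap G_a=\emptyset\mid\Gamma\}$ and $y=(1-dp)^{|G_a|}\ge\delta$. If $x<y/2$, then data processing and (5) give $\Delta_a\ge\mathrm{kl}(x\|y)>y/8\ge\delta/8$, which is excluded. Hence $x\ge\delta/2$.

The sets $A_a$ are independent given $\Gamma$. They therefore all avoid their sets $G_a$ with conditional probability at least $(\delta/2)^d$, and in that case the copies fail. So $d$ disjoint copies fail with probability $\Omega(\delta^d)=\Omega(\lambda^{-2})$.

On the other hand, the rule has error $e^{-\omega(np^2)}$, and $\lambda\le np^2=o(np)$. By (4), the same probability is at most $e^{-\omega(\lambda)}$. This contradiction proves the lemma. □
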